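# THE PRICE OF RANKS AND THE EXACT MINIMAX RISK IN SLICED INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

> Sliced inverse regression with slices of prescribed sizes sees the response only through its ranks, whereas a kernel estimate uses its values. We determine what ranks cost in estimating the dimension reduction space. We assume a standard normal regressor of any dimension $d$, a fixed number of directions, bounded conditional fourth moments and a response density bounded above and below. On the quantile scale, the inverse regression curve lies in a periodic Sobolev ball of order $s$ and radius $L$. Let $\lambda$ be a small lower bound for the nonzero eigenvalues and put $J=(L^2/\lambda)^{1/(2s)}$. The minimax risk has order $d/(n\lambda)+dJ/(n\lambda)^2$, truncated at one. Over all rank procedures, the second term is multiplied by $(1+J/n)^3$. For one direction and $\lambda\to0$ we find the exact constant, and the exact phase transition as $d\to\infty$, in two regimes. If $n\lambda\ll J\ll n$, ranks lose nothing and the optimal kernel is explicit. If $J\gg n$, an optimal rank procedure is essentially the lag-one minus the lag-two autocovariance of the concomitants.

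**1. Introduction.** Before inverse regression can be applied to data, two choices have to be made:

1. whether to smooth along the ordering of the responses or along their values;
2. how far to smooth, and with which weights.

The setting is the model of Li (1991),

$$Y=F(\beta_1^{\mathsf T}Z,\ldots,\beta_k^{\mathsf T}Z,\varepsilon),\tag{1.1}$$

with $F$ unknown and $\varepsilon$ independent of $Z\in\mathbb R^d$. If $Z$ is standard normal, $\mathbb E(Z|Y)$ lies in the span of the $\beta$'s, the effective dimension reduction (e.d.r.) space. Sliced inverse regression (SIR) estimates this space from an estimate of $\Lambda=\mathrm{Cov}(\mathbb E(Z|Y))$. Usually the sample is sorted by $Y$ and cut into slices of prescribed sizes. Zhu and Fang (1996) used a kernel smoother instead.

For a fixed smooth curve, the choices have little effect. Root $n$ asymptotic normality was proved by Hsing and Carroll (1992) for two points per slice and by Zhu and Ng (1995) for larger slices. Zhu and Fang (1996) proved it for the kernel estimate, with one limit law for a whole range of kernels and bandwidths. The minimax theory of Lin, Li, Huang and Liu (2021) and Huang, Tian and Lin (2023) gives the risk $kd/(n\lambda)$, where $\lambda$ is the smallest nonzero eigenvalue of $\Lambda$, and slicing attains it. Their upper bounds rest on sliced stability conditions, under which a moderate number of slices captures the curve. Huang, Tian and Lin (2023, Remark 2) note that SIR may fail when too many slices are needed. Whether another method could then succeed is not settled by these results.

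We answer this question, under the conditions listed in Remark 2.2. Call a procedure a *rank procedure* if it uses the responses only through their ordering. SIR and sliced average variance estimation with prescribed slice sizes are examples, and so is cumulative slicing. Slicing at fixed points of the $Y$-axis is not. Theorem 2.1 gives the order of the minimax risk with and without this restriction. For a fixed small signal and fixed $d$, a kernel estimate tolerates oscillations of the curve up to frequency $n^2$. The limit for rank procedures is $n^{5/4}$, although the spacing of the data would suggest $n$. The exponent arises because two close observations reveal nothing once their distance is forgotten, whereas three do. Theorem 2.2 gives exact constants and optimal weights for one weak direction.

Several ingredients come from earlier work. Random sign priors, the exponent $4s/(4s+1)$ and the weights $(1-|x|^{2s})_+$ belong to the theory of signal detection [Ermakov (1990), Ingster and Suslina (2003)]. Bandwidths below $1/n$ were used for variance estimation by Shen, Gao, Witten and Han (2020). Statistics built from neighboring concomitants appear in Chatterjee (2021) and Gamboa, Gremaud, Klein and Lagnoux (2022), and Klein and Rochet (2023) average several lags. Auddy, Deb and Nandy (2021) and Azadkia and Dette (2026) find detection boundaries of particular statistics for Chatterjee's coefficient. We know of no earlier lower bound that separates all rank procedures from kernel methods in dimension reduction.

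Section 2 contains the results and Section 3 the lemmas. The theorems are proved in Sections 4 and 5.

**2. Main results.** We observe $n$ independent copies $(Z_i,Y_i)$ of $(Z,Y)$. Let $Z_{[1]},\ldots,Z_{[n]}$ be the concomitants, that is, the $Z_i$ arranged by increasing $Y_i$. A rank procedure is any function of this sequence, possibly randomized.

Let $F_Y$ be the distribution function of $Y$, and put

$$U=F_Y(Y),\qquad R(u)=\mathbb E(Z|U=u),\qquad R_v=v^{\mathsf T}R,\qquad \lambda_v=v^{\mathsf T}\Lambda v=\|R_v\|^2 .$$

Here $\|\cdot\|$ is the $L^2[0,1]$ norm for functions and the operator norm for matrices. For a function $a$ with Fourier coefficients $\hat a_l$, write $\|a\|_s^2=\sum_{l\in\mathbb Z}|2\pi l|^{2s}|\hat a_l|^2$. Our class of laws, defined in Remark 2.2, requires $\|R_v\|_s\le L$ for unit $v$, and $k$ eigenvalues of $\Lambda$ of size at least $\lambda$. The highest frequency at which such a signal can sit is

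$$J=(L^2/\lambda)^{1/(2s)}.$$

Let $P$ be the orthogonal projection on the e.d.r. space. The loss of a rank $k$ orthogonal projection $\hat P$ is $\|(\mathbf I-P)\hat P\|^2$, the squared sine of the largest principal angle. We write $\mathcal R_{\rm all}$ and $\mathcal R_{\rm rank}$ for the minimax risks over all procedures and over rank procedures.

Our estimates project on the eigenvectors for the $k$ largest eigenvalues of a matrix $A$. The rank estimates use

$$A=\sum_{j=1}^{n-1}w_j\Gamma_j,\qquad \Gamma_j=\frac1{2n}\sum_{i=1}^n\big(Z_{[i]}Z_{[i+j]}^{\mathsf T}+Z_{[i+j]}Z_{[i]}^{\mathsf T}\big),\tag{2.1}$$

with indices modulo $n$. The kernel estimate uses

$$A=\frac1{n(n-1)h}{\sum_{i\ne j}}'\Big(1-\frac{|Y_i-Y_j|}h\Big)_+Z_iZ_j^{\mathsf T},\qquad \frac1h=\lceil C_1J\rceil .\tag{2.2}$$

The prime omits every observation that has more than $C_2$ other responses within distance $h$. The large constants $C_1,C_2$ are chosen in Section 4.

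**THEOREM 2.1.** *Consider the class defined by conditions 1 to 5 of Remark 2.2. There are $c_0>0$ and $n_0$ such that, for all $n\ge n_0$, $d>k$ and $0<\lambda\le c_0\min(1,L^2)$,*

$$\mathcal R_{\rm all}\asymp\min\Big\{1,\ \frac d{n\lambda}+\frac{dJ}{(n\lambda)^2}\Big\},\tag{2.3}$$

$$\mathcal R_{\rm rank}\asymp\min\Big\{1,\ \frac d{n\lambda}+\frac{dJ}{(n\lambda)^2}\Big(1+\frac Jn\Big)^3\Big\}.\tag{2.4}$$

*All constants depend only on $s$, $k$ and the bound $B$ in the conditions. The order (2.4) is attained by (2.1) with $w_j=p(1-p)^{j-1}$, $p=\min(1,J/n)$. The order (2.3) is attained by the same estimate if $J\le n$, and by (2.2) if $J>n$.*

Two consequences for fixed $d$ can be read off.

- Let $\lambda$ be fixed and small, and let $L$ grow. Uniformly consistent estimation is possible if and only if $J=o(n^2)$. It is possible from ranks if and only if $J=o(n^{5/4})$.
- Let $L$ be fixed and $\lambda\to0$. Uniformly consistent estimation is possible if and only if $\lambda\gg n^{-4s/(4s+1)}$. Ranks have the same threshold when $s\ge1/4$. When $s<1/4$ they have the strictly larger threshold $n^{-5s/(2s+2)}$.

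In the next theorem $d\ge2$, $\lambda$ and $L$ may all depend on $n$.

**THEOREM 2.2.** *Consider the same class with $k=1$, and let $n\to\infty$ and $\lambda\to0$. Assume one of the following.*

(a) *$J/(n\lambda)\to\infty$ and $J/n\to0$. In this case put*
$$r_n=\frac{(4s+1)^{1+1/(2s)}}{2\pi(2s+1)}\cdot\frac{(d-1)J}{(n\lambda)^2}.$$

(b) *$J/n\to\infty$. In this case put*
$$r_n=\frac{(d-1)J^4}{4n^5\lambda^2}.$$

*Suppose that $r_n\to r<\infty$, and that $d\to\infty$ if $r>0$. Then*

$$\mathcal R_{\rm rank}=(1+o(1))\min(1,r_n).\tag{2.5}$$

*In case* (a) *the same formula holds for $\mathcal R_{\rm all}$. It is attained up to a factor arbitrarily close to one by (2.1) with*

$$w_j=\frac{2J_*}nK\Big(\frac{jJ_*}n\Big),\qquad J_*=(4s+1)^{1/(2s)}J.$$

*Here $K$ is any fixed even, Lipschitz, compactly supported function whose transform $\hat K(x)=\int K(t)e^{ixt}dt$ is close enough to $(1-|x|^{2s})_+$, both uniformly and in $L^2(\mathbb R)$.*

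*In case* (b), *(2.5) is attained by*

$$A=(1+\epsilon_n)\Gamma_1-\Gamma_2\tag{2.6}$$

*for any $\epsilon_n\to0$ with $\epsilon_n(J/n)^2\to\infty$.*

**REMARK 2.1.** In growing dimension, (2.5) shows a phase transition at $r=1$. Below it the limiting risk is $r$. At or above it no procedure of the class concerned improves, in the limit, on a random guess. With $\epsilon_n=1/\log n$, the estimate (2.6) uses none of $s,L,\lambda$ and is optimal in case (b) whenever $J\ge n\log n$. Our other estimates use $J$, and we do not study adaptation. We obtain only the order of the risk when $J\asymp n$ or $J=O(n\lambda)$, and only the order of $\mathcal R_{\rm all}$ when $J\gg n$.

**REMARK 2.2.** Fix $s>0$, $k\ge1$ and $B\ge5$. The class consists of the laws with the following properties.

1. Model (1.1) holds with $Z\sim N(0,\mathbf I_d)$ and orthonormal $\beta$'s.
2. $Y$ takes values in $[0,1]$ and has a density $f$ with $1/B\le f\le B$.
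3. $\mathbb E\{(v^{\mathsf T}Z)^4|Y\}\le B$ for every unit vector $v$.
4. $\|R_v\|_s\le L$ for every unit vector $v$.
5. The $k$th largest eigenvalue of $\Lambda$ is at least $\lambda$.

The density $f$ is unknown and need not be smooth. Condition 2 is used only for (2.2). For rank procedures it can be replaced by continuity of $F_Y$. Condition 3 makes $R_v$ bounded. Condition 4 is periodic, which imposes no boundary condition when $s<1/2$.

**3. Some lemmas.** The letters $c,C$ denote positive constants whose values may change, and $\|\cdot\|_F$ is the Frobenius norm. Let $\mathbf Z$ be the matrix with rows $Z_{[i]}^{\mathsf T}$. Both (2.1) and (2.2) have the form $A=\mathbf Z^{\mathsf T}W\mathbf Z$, where $W$ is symmetric, has zero diagonal and depends at most on the responses.

For a unit vector $v$, write $\mathbf Zv=\mathbf R_v+e_v$ with $\mathbf R_v=(R_v(U_{(i)}))_{i\le n}$. Given the responses, the entries of $e_v$ are independent and centered, with bounded fourth moments. In coordinates adapted to $P$ we have $\mathbf Z=(\xi,\eta)$, where $\eta$ has $d-k$ columns and is a standard normal matrix independent of $\xi$ and the responses. For any fixed symmetric $V$, the Hanson–Wright inequality [Rudelson and Vershynin (2013)] and a union bound over a $1/4$-net of the sphere give

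$$\big(\mathbb E\|\eta^{\mathsf T}V\eta-(\operatorname{tr}V)\mathbf I\|^4\big)^{1/4}\le C\big(\sqrt d\,\|V\|_F+d\|V\|\big).\tag{3.1}$$

**LEMMA 3.1.** *Suppose that the weights in (2.1) satisfy $\sum|w_j|+\sum_{j\le n-2} j|w_{j+1}-w_j|\le C$. Then $\|W\|\le C/n$ and $\|W\|_F^2\le\sum w_j^2/n$. For unit vectors $v,v'$,*

$$\mathbb E\,v^{\mathsf T}Av=\sum_{l\ne0}\rho(2\pi l)|\hat R_{v,l}|^2,\qquad \rho(x)=\sum_jw_j\mathbb E\cos(xX_j),\tag{3.2}$$

*where $X_j$ has the Beta$(j,n-j)$ law. Moreover,*

$$\mathbb E|W\mathbf R_v|^2+\mathrm{Var}(\mathbf R_v^{\mathsf T}W\mathbf R_{v'})\le C\lambda_v/n.\tag{3.3}$$

PROOF. The matrix $W$ is circulant with entries $(w_j+w_{n-j})/(2n)$. This gives the norm bounds and the bound on the first term of (3.3).

View the $U_i$ as points of the circle. The forward distance from $U_1$ to its $j$th successor has the law of $X_j$ and is independent of $U_1$. This gives (3.2), and shows that each successor is uniformly distributed.

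Now delete one observation from the weighted sum $n\mathbf R_v^{\mathsf T}W\mathbf R_{v'}$. The terms containing it disappear. The $j$ pairs at lag $j+1$ that straddle it have their weight changed from $w_{j+1}$ to $w_j$. Each product involved has second moment at most $C\lambda_v$, because $R_{v'}$ is bounded. By Minkowski's inequality, so does the total change. The Efron–Stein inequality completes the proof. □

**LEMMA 3.2.** *Let $W$ be a random symmetric matrix of trace zero, possibly of random order, and let $\xi$ be a random vector. Given these, let $\eta$ be a standard normal matrix with $d-1$ columns. Suppose that $d\to\infty$ and, in probability,*

$$\|W\|_F\to1,\quad |W\xi|\to1,\quad \sqrt d\,\|W\|\to0,\quad \xi^{\mathsf T}W\xi/\sqrt d\to\theta\in(1,\infty).\tag{3.4}$$

*Then, in probability, the two largest eigenvalues of $d^{-1/2}(\xi,\eta)^{\mathsf T}W(\xi,\eta)$ tend to $\theta+1/\theta$ and $2$, and the squared first coordinate of its leading unit eigenvector tends to $1-\theta^{-2}$.*

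PROOF. Take a matrix from the Gaussian orthogonal ensemble (GOE) with off-diagonal variance $1/d$, and add $\theta$ to its $(1,1)$ entry. The conclusions hold for this matrix [Benaych-Georges and Nadakuditi (2011)]. It therefore suffices to couple the two matrices within $o_p(1)$ in operator norm. By conditioning, we may take $W$ and $\xi$ nonrandom.

Put $w=W\xi/|W\xi|$ and $g=\eta^{\mathsf T}w$, so that $\eta^{\mathsf T}W\xi=|W\xi|g$. Let $\eta'=\eta+w(g'-g)^{\mathsf T}$, where $g'$ is an independent copy of $g$. Then $\eta'$ is standard normal and independent of $g$, and

$$\|\eta^{\mathsf T}W\eta-\eta'^{\mathsf T}W\eta'\|=O_p(d\|W\|)=o_p(\sqrt d).$$

It remains to couple $d^{-1/2}\eta'^{\mathsf T}W\eta'$ with a GOE matrix. It has the law of $d^{-1/2}\sum\omega_i(g_ig_i^{\mathsf T}-\mathbf I)$, where the $\omega_i$ are the eigenvalues of $W$ and the $g_i$ are independent standard normal vectors.

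Choose $\epsilon\to0$ with $d\|W\|^2/\epsilon^2\to0$. Round each nonzero $|\omega_i|$ down to a power of $1+\epsilon$, keeping its sign. Then discard all values that occur fewer than $d/\epsilon$ times. By summing a geometric series, the discarded terms have $\sum\omega_i^2\le Cd\|W\|^2/\epsilon^2$. By (3.1), both operations have an effect $o_p(1)$. What is left is $\sum_jt_jH_j$, where $\sum t_j^2\to1$ and the $H_j$ are independent matrices of the form

$$(md)^{-1/2}\sum_{i\le m}(g_ig_i^{\mathsf T}-\mathbf I),\qquad m\ge d/\epsilon.$$

Whenever $d\to\infty$ and $m/d\to\infty$, the spectral distribution of such a matrix tends to the semicircle law on $[-2,2]$ [Bai and Yin (1988)]. Its norm is at most $2+o_p(1)$ and has bounded moments. Indeed, the singular values of the underlying normal matrix lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek (2001), Theorem II.13]. So the maximal distance of the ordered eigenvalues from the semicircle quantiles tends to zero in mean square, as it does for the GOE.

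Give $H_j$ and a GOE matrix the same Haar distributed eigenvectors, independently for each $j$. The differences $E_j$ are independent, centered and orthogonally invariant, and $\sup_j\mathbb E\|E_j\|^2\to0$. Given the eigenvalues, for a unit vector $x$ the variable $x^{\mathsf T}E_jx-\operatorname{tr}E_j/(d-1)$ is sub-Gaussian with variance factor $C\|E_j\|^2/d$, by concentration on the sphere. A net argument for the traceless parts, and independence for the traces, give

$$\mathbb E\Big\|\sum t_jE_j\Big\|^2\le C\sum t_j^2\,\mathbb E\|E_j\|^2\to0 .$$

The corresponding sum of GOE matrices is $(\sum t_j^2)^{1/2}$ times a GOE matrix. □

*Block experiments.* All lower bounds use the following prior, described here for $k=1$. Let $\psi$ be a bounded random element of $C_c^\infty(0,1)$ with $\int\psi=0$, having the same law as $-\psi$. Divide $[0,1]$ into $G$ equal blocks and put

$$a(u)=\delta\sum_{g=0}^{G-1}\psi_g(Gu-g),\qquad T(x)=\nu\sin(x/\nu),$$

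where the $\psi_g$ are independent copies of $\psi$ and $\nu\ge1$. Let $b$ be $\delta$ times the uniform bound on $|\psi|$, and assume $\nu b\le1/2$. Draw $\beta$ uniformly from the unit sphere. With $\phi_d$ the standard normal density, give $(Z,Y)$ the density

$$\phi_d(z)\{1+a(u)T(\beta^{\mathsf T}z)\},\qquad 0\le u\le1.\tag{3.5}$$

Then $Z$ is standard normal, $Y=U$ is uniform, and the law of $Y$ given $Z$ depends only on $\beta^{\mathsf T}Z$. Conditions 1 to 3 hold, and $R=\kappa a\beta$ with $\kappa=e^{-1/(2\nu^2)}$.

We make the sample size Poisson with mean $n'=n+n^{2/3}$. Any procedure for $n$ observations can be run on a random subsample, and for a rank procedure this needs only the concomitants. The sample is too small with probability at most $\exp(-n^{1/3}/4)$. This is negligible, since all the lower bounds to be proved exceed $c/n$.

In the *full experiment* everything is observed. In the *rank experiment* we observe the concomitants and also the number of points in each block. Given $\beta$, the blocks are independent and identically distributed.

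Consider one block. Let $N$ be its number of points, $\mu=\mathbb EN$, and let $V_{(1)}<\cdots<V_{(N)}$ be their positions rescaled to $[0,1]$. The *auxiliary data* are $N$ and, in the full experiment, the positions. Put $\xi_i=\beta^{\mathsf T}Z_{[i]}$. Given the auxiliary data, the concomitants of the block have density

$$\ell(\xi)=\sum_{S\subset\{1,\ldots,N\}}c_S\prod_{i\in S}T(\xi_i),\qquad c_S=\delta^{|S|}\,\mathbb E\Big\{\prod_{i\in S}\psi(V_{(i)})\,\Big|\,\text{auxiliary data}\Big\}$$

with respect to independent standard normal vectors. Write $\mathbb E_0$ for expectation under this reference law, with the same law of the auxiliary data. Pairing $\psi$ with $-\psi$, and using the inequality of the arithmetic and geometric means, we get

$$c_S=0\ \text{ for odd }|S|,\qquad |c_S|\le b^{|S|},\qquad \ell\ge\exp(-\nu^2b^2N).\tag{3.6}$$

Let $D$ be the vector obtained by joining the gradients $\nabla\log\ell$ of all blocks, and put $I_0=\mathbb E|D|^2=G\,\mathbb E_0(|\nabla\ell|^2/\ell)$. Let $\mathcal B$ be the Bayes risk. The next lemma is a spherical form of the van Trees inequality [cf. Gill and Levit (1995)].

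**LEMMA 3.3.** *For unit vectors $x,y$ depending on the data,*

$$\mathbb E\{d(x^{\mathsf T}\beta)(y^{\mathsf T}\beta)-x^{\mathsf T}y\}=\mathbb E\{(y^{\mathsf T}\beta)\,x^{\mathsf T}(\mathbf I-\beta\beta^{\mathsf T})\mathbf Z^{\mathsf T}D\}.\tag{3.7}$$

*Consequently $\mathcal B\ge(1-2\mathcal B)_+^2(d-1)/I_0$.*

PROOF. The spherical gradient of the log likelihood is $(\mathbf I-\beta\beta^{\mathsf T})\mathbf Z^{\mathsf T}D$. The tangent field $(y^{\mathsf T}\beta)(\mathbf I-\beta\beta^{\mathsf T})x$ has divergence $x^{\mathsf T}y-d(x^{\mathsf T}\beta)(y^{\mathsf T}\beta)$. Integration by parts on the sphere, for fixed data, gives (3.7).

The gradient has second moment $(d-1)I_0$, since $\eta$ is standard normal given $D$. Take $x=y$ to be the Bayes estimate. The Cauchy–Schwarz inequality gives $d-1-d\mathcal B\le\{\mathcal B(d-1)I_0\}^{1/2}$. Finally, use $d\le2(d-1)$. □

This bound is sharp only when the risk is small. Applied with $x\ne y$, however, (3.7) gives the sharp bound all the way to the phase transition. Write $c_{ij}=c_{\{i,j\}}$ and

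$$\tau^2=\mathbb E\sum_{i\ne j}c_{ij}^2,\qquad I=G\tau^2.$$

**LEMMA 3.4.** *Suppose that $G\to\infty$, $\mu\ge1$, $\nu\to\infty$ and $\nu^4\mu b^2\to0$. Suppose that, for some numbers $\varrho=\varrho_n>0$,*

$$|c_S|\le C\varrho(1+N/\mu)^3b^{|S|}\quad(S\neq\emptyset),\qquad \tau\ge c\varrho\mu b^2.\tag{3.8}$$

*If $(d-1)/I\to r'\in[0,1)$, with $d\to\infty$ when $r'>0$, then $\mathcal B\ge(1+o(1))(d-1)/I$.*

PROOF. We first show that the score is almost linear. For one block let $W_0=(c_{ij})$, with zero diagonal. We have $\tau\le\mu b^2\to0$. By (3.8), all moments of $\|W_0\|_F/\tau$ are bounded.

For independent symmetric variables $t_i$ with $|t_i|\le\nu$, the inequality of Bonami (1970), applied given the $|t_i|$, yields

$$\Big\|\sum c_S\prod_{i\in S}t_i\Big\|_{L^m}^2\le\sum\{(m-1)\nu^2\}^{|S|}c_S^2,\qquad m\ge2.$$

Put $\chi_N=\nu^2b^2N$, and note that $\mathbb Ee^{t\chi_N}\to1$ for each $t$. Given the auxiliary data, $\|\ell-1\|_{L^m}^2\le e^{m\chi_N}-1$. Hence, under $\mathbb E_0$, all moments of $|\ell-1|$ tend to zero. By (3.6), all moments of $1/\ell$ are bounded.

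Given the auxiliary data, the terms with $|S|\ge4$ contribute to $\nabla\ell$ a vector whose squared $L^4$ norm is at most

$$\sum_{|S|\ge4}|S|(3\nu^2)^{|S|}c_S^2\le C\varrho^2(1+N/\mu)^6\chi_N^4e^{3\chi_N}.$$

Its unconditional $L^4$ norm is therefore $O(\varrho\nu^4\mu^2b^4)=o(\tau)$. The terms with $|S|=2$ contribute $T'(\xi_i)\sum_jc_{ij}T(\xi_j)$ to the $i$th coordinate. Since $T'(\xi_i)\to1$ and $T(\xi_j)\to\xi_j$ in $L^4$, Khintchine's inequality gives

$$\mathbb E_0|\nabla\ell-W_0\xi|^4=o(\tau^4).$$

This remains true if we replace $W_0$ by zero whenever $\|W_0\|_F>\sqrt\tau$, and we do so. Hölder's inequality now shows that, under the true law,

$$\mathbb E|\nabla\log\ell-W_0\xi|^2=o(\tau^2),\qquad \mathbb E|W_0\xi|^2\sim\tau^2,$$

and that $\mathbb E|W_0\xi|^4\le C\tau^4$ and $\mathbb E(\xi^{\mathsf T}W_0\xi)^2\le C\tau^2$. Gaussian integration by parts gives

$$\mathbb E\,\xi^{\mathsf T}W_0\xi=\mathbb E_0(\nabla\ell)^{\mathsf T}W_0\xi\sim\tau^2.$$

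Let $W$ be the block diagonal matrix formed from the $G$ matrices $W_0/\sqrt I$, and let $\xi$ now refer to the whole sample. Summing over blocks, we find that $\|W\|_F\to1$ and $|W\xi|\to1$ in mean square, that $\|W\|\le\sqrt{\tau/I}$, and that

$$\mathbb E|D-\sqrt I\,W\xi|^2=o(I),\qquad \mathbb E\,\xi^{\mathsf T}W\xi\sim\sqrt I,\qquad \mathrm{Var}(\xi^{\mathsf T}W\xi)\le C.\tag{3.9}$$

In particular $I_0\sim I$, and Lemma 3.3 settles the case $r'=0$.

Let $r'>0$. Then (3.4) holds with $\theta=r'^{-1/2}$. The matrix $\tilde A=d^{-1/2}\mathbf Z^{\mathsf T}W\mathbf Z$ is observable, and $\beta^{\mathsf T}\tilde A\beta\to\theta$ in mean square. Insert (3.9) in (3.7) and divide by $d$. Uniformly in $x,y$,

$$\mathbb E(x^{\mathsf T}\beta)(y^{\mathsf T}\beta)=\theta\,\mathbb E\{(y^{\mathsf T}\beta)\,x^{\mathsf T}(\tilde A-\theta\mathbf I)\beta\}+o(1).$$

Put $z=\theta+1/\theta$ and $H=\mathbb E(\beta\beta^{\mathsf T}|\text{data})$. The last display says that $\mathbb E\,x^{\mathsf T}(\tilde A-z\mathbf I)Hy\to0$. Choosing the leading singular vectors for $x$ and $y$ gives $\mathbb E\|(\tilde A-z\mathbf I)H\|\to0$.

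Let $v$ be the leading eigenvector of $\tilde A$. By Lemma 3.2 all the other eigenvalues are at most $2+o_p(1)$, while $z>2$. Hence $\|(\mathbf I-vv^{\mathsf T})H\|\to0$ in probability, and $\|H\|=v^{\mathsf T}Hv+o_p(1)$. Since $\|H\|\le1$, Lemma 3.2 gives

$$\mathcal B=1-\mathbb E\|H\|=1-\mathbb E(v^{\mathsf T}\beta)^2+o(1)\to\theta^{-2}=r'.\qquad\square$$

The last lemma identifies the information that survives ranking. Take $\Psi\in C_c^\infty(0,1)$ with $\|\Psi'\|=1$, and independent random signs $\sigma_j$. Divide each block into $M$ cells and put

$$\psi(v)=\sum_{j=0}^{M-1}\sigma_j\Psi'(Mv-j).\tag{3.10}$$

**LEMMA 3.5.** *In the rank experiment with (3.10), $|c_S|\le N^3b^{|S|}/M^2$ for $S\ne\emptyset$. For fixed $N$, as $M\to\infty$,*

$$\frac{M^4}{\delta^4}\sum_{i\ne j}c_{ij}^2\to\|\Psi\|^4N^2(N-1)^2(4N+e_N),$$

*where the $e_N$ are bounded by an absolute constant.*

PROOF. Condition on the numbers of points in the cells. The expectation defining $c_S$ then factorizes over cells. A cell containing an odd number of indices of $S$ gives zero, because of its sign. A cell containing exactly two points, both in $S$, gives $(\int\Psi')^2=0$. A nonzero contribution thus requires a cell with at least three points. This has probability at most $\binom N3M^{-2}$, which proves the first claim.

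For fixed $N\ge3$, up to probability $O(M^{-3})$, the only contributing configurations have one cell with three points and all other points alone. Each of the $N-2$ consecutive triples forms this cell with probability asymptotic to $N(N-1)/(6M^2)$. For three ordered uniform points $V_1<V_2<V_3$,

$$\mathbb E\,\Psi'(V_1)\Psi'(V_2)=6\int_0^1\Psi(v)\Psi'(v)(1-v)\,dv=3\|\Psi\|^2 .$$

The pair $(V_2,V_3)$ gives the same value. The three pairs sum to $3(\int\Psi')^2=0$, so $(V_1,V_3)$ gives $-6\|\Psi\|^2$.

Therefore $M^2c_{ij}/\{\delta^2N(N-1)\|\Psi\|^2\}$ tends to $-1$ at lag two and to $0$ at larger lags. At lag one it tends to $1$, except for the first and last pairs, where it tends to $1/2$. Summing the squares finishes the proof. □

The coefficients $1$ and $-1$ found here are the weights of (2.6).

**4. Proof of Theorem 2.1.** We treat the upper bounds in three steps and the lower bounds in a fourth.

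*Step 1. A general upper bound.* Suppose that, for some $t\in(0,1]$ and $\sigma>0$, and for all unit $v,v'$ in the range of $P$,

$$\begin{gathered}\mathbb E\,v^{\mathsf T}Av\ge t\lambda_v,\qquad \mathbb E\|W\|_F^2\le C\sigma^2,\qquad \|W\|\le C(n^{-1}+\sigma^2),\\ \mathbb E|W\mathbf R_v|^2+\mathrm{Var}(\mathbf R_v^{\mathsf T}W\mathbf R_{v'})\le C(\sigma^2+\lambda_v/n).\end{gathered}\tag{4.1}$$

We show that the risk is at most $C\Delta/t^2$, where $\Delta=d/(n\lambda)+d\sigma^2/\lambda^2$. We may assume $\Delta\le1$.

Conditioning on the responses and using $\mathbf Zv=\mathbf R_v+e_v$, we get

$$\mathrm{Var}(v^{\mathsf T}Av')\le C\{\sigma^2+(\lambda_v+\lambda_{v'})/n\},\qquad \mathbb E|(\mathbf I-P)Av|^2\le Cd(\sigma^2+\lambda_v/n).$$

Also $(\mathbf I-P)\mathbb EA=0$. Put $\Sigma=\Lambda+\lambda\mathbf I$ and $\zeta=\|\Sigma^{-1/2}(A-\mathbb EA)\Sigma^{-1/2}\|$. Apply the last display to eigenvectors of $\Lambda$, and (3.1) to the remaining block. Since $d\|W\|/\lambda\le C\Delta$, this gives $\mathbb E\zeta^2\le C\Delta$.

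If $\zeta>t/8$, the loss is at most $64\zeta^2/t^2$. Suppose that $\zeta\le t/8$. For unit $v$ in the range of $P$,

$$v^{\mathsf T}Av\ge t\lambda_v-\zeta(\lambda_v+\lambda)\ge3t\lambda/4.$$

So each of the $k$ largest eigenvalues $\omega$ of $A$ is at least $3t\lambda/4$. Its unit eigenvector $x$ satisfies $\omega\ge(t-\zeta)x^{\mathsf T}\Sigma x-t\lambda$, whence $x^{\mathsf T}\Sigma x\le3\omega/t$. From $\omega(\mathbf I-P)x=(\mathbf I-P)(A-\mathbb EA)x$ we obtain

$$|(\mathbf I-P)x|^2\le\zeta^2\lambda\,x^{\mathsf T}\Sigma x/\omega^2\le4\zeta^2/t^2.$$

The loss is thus at most $C\zeta^2/t^2$ in both cases, as required.

For the next two steps put $J'=16^{1/(2s)}J$. Conditions 4 and 5 give, for unit $v$ in the range of $P$,

$$\sum_{|2\pi l|>J'}|\hat R_{v,l}|^2\le\lambda/16\le\lambda_v/16.\tag{4.2}$$

*Step 2. The rank estimate.* The geometric weights satisfy the hypothesis of Lemma 3.1, and $\sum w_j^2\le p$. By the binomial theorem, the weighted sum of the densities of the $X_j$ is $g(u)=(n-1)p(1-pu)^{n-2}$. For $x=2\pi l\ne0$, two integrations by parts give

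$$\rho(x)=x^{-2}\int_0^1g''(u)(1-\cos xu)\,du.$$

Here $np\ge1$, $g''\ge0$, and $g''\ge c(np)^3$ on $[0,1/(np)]$. Hence $\rho(x)\ge c/\{1+(x/np)^2\}$. By (3.2), (3.3) and (4.2), the conditions (4.1) hold with $t=c(1+J/n)^{-2}$ and $\sigma^2=p/n$. Step 1 gives the upper bound in (2.4), and also that in (2.3) when $J\le n$.

*Step 3. The kernel estimate.* Let $J>n$, so that $nh\le1$. Put $g_v(y)=R_v(F_Y(y))f(y)$, extended by zero outside $[0,1]$. If no observation were omitted, the mean of $v^{\mathsf T}Av$ would be

$$\int\Big(\frac1h\int_y^{y+h}g_v\Big)^2dy=\frac1{h^2}\int_0^h\sum_j\Big(\int_{x+jh}^{x+(j+1)h}g_v\Big)^2dx.\tag{4.3}$$

For $x\in[h/3,2h/3]$, the function $F_Y$ maps the intervals that meet $[0,1]$ to a partition of $[0,1]$ with lengths between $h/(3B)$ and $Bh$. Let $\Pi_x$ be the projection on the corresponding step functions. The sum in (4.3) is at least $h\|\Pi_xR_v\|^2/(3B)$.

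Split $R_v$ at frequency $J'$. Using (4.2) for the high part and Poincaré's inequality for the low part, we get

$$\|R_v-\Pi_xR_v\|\le(1/4+BhJ')\|R_v\|\le\|R_v\|/2$$

when $C_1$ is large. So (4.3) is at least $\lambda_v/(12B)$.

Given $Y_i$ and $Y_j$, the pair is omitted with probability at most $4B/C_2$, by Markov's inequality (take $C_2$ to be an integer). Omission therefore changes the mean by at most $(4B/C_2)\int g_v^2\le4B^2\lambda_v/C_2$. For large $C_2$ we may take $t=1/(24B)$.

Each row of $W$ has at most $C_2$ nonzero entries, each at most $C/(n^2h)$. A given entry is nonzero with probability at most $2Bh$. Since $R_v$ is bounded, the quantities $\|W\|$, $\mathbb E\|W\|_F^2$ and $\mathbb E|W\mathbf R_v|^2$ are all at most $C/(n^2h)$.

Deleting an observation changes $\mathbf R_v^{\mathsf T}W\mathbf R_{v'}$ only if another response lies within $h$ of it, which has probability at most $2Bnh$. It changes a bounded number of terms, because an interval of length $h$ contains at most $C_2+1$ retained points. The Efron–Stein inequality bounds the variance by $Cn\cdot nh/(n^2h)^2=C/(n^2h)$. Thus (4.1) holds with $\sigma^2=J/n^2$, and the upper bound in (2.3) follows.

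*Step 4. The lower bounds.* Fix $\Psi$ and an integer $m\ge s$, and put $\omega=\|\Psi^{(m+1)}\|^{1/m}$. Use (3.10) with $\nu=1$, $\delta^2=k\lambda/\kappa^2$ and $kG$ blocks. On the $j$th group of $G$ consecutive blocks, use the direction $\beta_j$ in (3.5). Fix $\beta_2,\ldots,\beta_k$, and draw $\beta=\beta_1$ uniformly from the unit sphere of their orthogonal complement.

Then $\Lambda=\lambda P$. Hölder's inequality for the Fourier series gives

$$\|R_v\|_s^2\le\|R_v\|^{2-2s/m}\|R_v^{(m)}\|^{2s/m}\le\lambda(kGM\omega)^{2s}.\tag{4.4}$$

So the laws belong to the class if $GM\le c_1J$, where $c_1=1/(k\omega)$. Take $c_0$ small enough that $b\le1/2$ and $c_1J\ge1$. Note that $b^2\asymp\lambda$.

The range of any $\hat P$ contains a unit vector $\hat\beta$ orthogonal to $\beta_2,\ldots,\beta_k$, and $1-(\hat\beta^{\mathsf T}\beta)^2$ is at most the loss. Only the first $G$ blocks carry information on $\beta$. Lemma 3.3, in dimension $d-k+1$ and with $\mu=n'/(kG)$, shows that the Bayes risk is at least $c\min(1,d/I_0)$. By (3.6) and orthogonality of the products under $\mathbb E_0$,

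$$I_0\le G\,\mathbb E\Big\{e^{b^2N}\sum_S|S|c_S^2\Big\}.\tag{4.5}$$

In the full experiment take $M=1$ and $G=\lfloor c_1J\rfloor$. The sum in (4.5) is at most $N(N-1)b^4e^{b^2N}$, so $I_0\le CG\mu^2b^4$ if $\mu b^2\le1$. In every case, $D_i$ is the conditional mean of $aT'(\xi_i)/\{1+aT(\xi_i)\}$, with $a=a(U_{(i)})$, given $\beta$ and the data. Hence also $I_0\le CG\mu b^2$. Together these give

$$I_0\le C\min(n\lambda,\ n^2\lambda^2/J).$$

This proves (2.3), and also (2.4) when $c_1J<n$.

If $c_1J\ge n$, use the rank experiment with $G=n$ and $M=\lfloor c_1J/n\rfloor$. Now $\mu\le2$, so Lemma 3.5 and (4.5) give

$$I_0\le Cnb^4/M^4\le Cn^5\lambda^2/J^4.$$

In this range $dJ^4/(n^5\lambda^2)$ is the dominant term of (2.4). The proof is complete. □

**5. Proof of Theorem 2.2.** It suffices to treat $r<1$. Indeed, for $r\ge1$ the upper bound is trivial. Multiplying $\lambda$ by a constant greater than one shrinks the class, preserves (a) or (b), and can move $r$ to any point of $(0,1)$. This gives the lower bound.

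Fix a small $\epsilon>0$. The constants in $O(\epsilon)$ depend only on $s$. Other constants may depend on the choices made for this $\epsilon$. We let $n\to\infty$ first and then $\epsilon\to0$.

*Step 1. The signal retained by the weights.* Put $\alpha=\mathbb E\beta^{\mathsf T}A\beta$ and $\sigma^2=\|W\|_F^2$. In both cases $J\to\infty$; in case (a) this follows because $J/(n\lambda)\to\infty$ and $r_n$ is bounded. So the weights vanish beyond lag $o(n)$, and $\sigma^2=\sum w_j^2/(2n)$. They satisfy the hypothesis of Lemma 3.1. We find a number $\alpha_0\le C\lambda$ such that, for large $n$ and throughout the class,

$$\alpha\ge\alpha_0\lambda_\beta/\lambda,\qquad (d-1)\sigma^2/\alpha_0^2=(1+O(\epsilon))r_n,\qquad \lambda/n=o(\sigma^2).\tag{5.1}$$

In case (a), let $\hat K$ be within $\epsilon$ of $(1-|x|^{2s})_+$ in both norms. Such a $K$ is obtained by convolving that function with an approximate identity whose Fourier transform is smooth and compactly supported. We have $\mathbb E|X_j-j/n|\le\sqrt j/n$, and only lags $j\le Cn/J$ occur. A Riemann sum therefore gives $\rho(J_*x)\to\hat K(x)$, uniformly on bounded sets. Since $\rho$ is uniformly bounded, for large $n$,

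$$\rho(x)\ge1-2\epsilon-|x/J_*|^{2s}\qquad\text{for all }x.$$

By (3.2), $\alpha\ge(1-2\epsilon)\lambda_\beta-\lambda/(4s+1)$. So we may take $\alpha_0=\{4s/(4s+1)-2\epsilon\}\lambda$. Moreover,

$$\sigma^2\sim\frac{J_*}{2\pi n^2}\int\hat K^2=(1+O(\epsilon))\frac{J_*}{2\pi n^2}\cdot\frac{16s^2}{(2s+1)(4s+1)},$$

and (5.1) follows.

In case (b), for $j=1,2$, the ratio of the density of $nX_j$ to the Gamma$(j)$ density is at most $\sup_{0\le x\le n}(1-x/n)^{n-j-1}e^x\le e^{(j+1)^2/n}$. The two laws are thus within $O(1/n)$ in total variation. Uniformly in $y$,

$$\rho(ny)=\rho_0(y)+O(1/n),\qquad \rho_0(y)=\frac{\epsilon_n}{1+y^2}+\frac{2y^2}{(1+y^2)^2}.$$

We claim that, for large $n$ and all $x$,

$$(J/n)^2\rho_0(x/n)\ge2(1-\epsilon)\big\{1+(1-|x/J|^{2s})/s\big\}.$$

If $|x/n|$ exceeds a large constant, the left side is at least $2(1-\epsilon)(J/x)^2$, and we use the tangent inequality $t^{-1/s}\ge1+(1-t)/s$. For the remaining $x$, the left side tends to infinity uniformly, while the right side is bounded above. This proves the claim.

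Since $r_n$ is bounded, $(J/n)^2/n\to0$. By (3.2) and $L^2J^{-2s}=\lambda\le\lambda_\beta$, we may take $\alpha_0=(2-3\epsilon)\lambda n^2/J^2$. As $\sigma^2\sim1/n$, (5.1) holds again.

*Step 2. The upper bound.* From (5.1) and $\|W\|\le C/n$,

$$\frac{d\|W\|^2}{\sigma^2}\le C\Big(\frac\lambda{n\sigma^2}\Big)^2\to0,\qquad \frac{d\lambda_\beta}{n\alpha^2}\le\frac{d\lambda}{n\alpha_0^2}=o(r_n).\tag{5.2}$$

The blocks of $A$ are $A_{11}=\xi^{\mathsf T}W\xi$, $A_{21}=\eta^{\mathsf T}W\xi$ and $A_{22}=\eta^{\mathsf T}W\eta$. The difference $A_{11}-\alpha$ is the sum of $e_\beta^{\mathsf T}We_\beta$, whose fourth moment is at most $C\sigma^4$, and a centered term of variance at most $C\lambda_\beta/n$, by (3.3). By (3.1) and (5.2), $\mathbb E\|A_{22}\|^4\le Cd^2\sigma^4$. Since $W^2$ has constant diagonal $\sigma^2/n$,

$$\mathbb E|A_{21}|^2\le(d-1)(\sigma^2+C\lambda_\beta/n).$$

If $A_{11}>\|A_{22}\|$, the eigenvector equation bounds the loss by $|A_{21}|^2/(A_{11}-\|A_{22}\|)^2$. Use this on the event where $|A_{11}-\alpha|$ and $\|A_{22}\|$ are at most $\epsilon\alpha$, and Markov's inequality for the complement. With $t_n=(d-1)\sigma^2/\alpha^2\le(1+O(\epsilon))r_n$, the risk is at most

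$$(1-2\epsilon)^{-2}t_n+Ct_n^2+o(r_n),\tag{5.3}$$

uniformly over the class. This settles $r=0$.

Let $0<r<1$, and take any sequence of laws in the class. Along a subsequence, $t_n\to t\le(1+O(\epsilon))r<1$. If $t=0$, then (5.3) applies. If $t>0$, then $\lambda_\beta=O(\lambda)$ by (5.1), so $|W\mathbf R_\beta|=o_p(\sigma)$ and $A_{11}=\alpha+O_p(\sigma)$. Given the responses, $|We_\beta|^2$ has mean

$$\frac{\sigma^2}n\sum_i\mathrm{Var}(\beta^{\mathsf T}Z_i|U_i)=\sigma^2(1+o_p(1))$$

and variance at most $C\|W\|^2\sigma^2=o(\sigma^4)$. Hence $W/\sigma$ satisfies (3.4) with $\theta=t^{-1/2}$. By Lemma 3.2 the risk tends to $t$. This proves the upper bounds and the claims of attainment.

*Step 3. The lower bound in case* (a). We use the full experiment. Choose a nonnegative $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$ and $\int\chi^4\le1+\epsilon$. Let $y$ have the density $f_0$ proportional to $(1-|y|^{2s})_+$. Direct integration gives

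$$\int|y|^{2s}f_0=\frac1{4s+1},\qquad \int f_0^2=\frac{2s+1}{4s+1}.$$

With an independent uniform phase $\vartheta$ and a large constant $q$, put

$$\psi(v)=\chi(v)\{\sqrt2\cos(qyv+\vartheta)-c(y,\vartheta)\},$$

where $c(y,\vartheta)$ makes the integral zero. The law of $\psi$ is symmetric, and $|c(y,\vartheta)|\le C/(1+q|y|)$. Its covariance function is

$$\gamma(v,v')=\chi(v)\chi(v')\hat f_0(q(v-v'))+O(q^{-1}\log q).$$

Therefore, as $q\to\infty$,

$$q\iint\gamma^2\to2\pi\int\chi^4\int f_0^2,\qquad q^{-2m}\mathbb E\|\psi^{(m)}\|^2\to\int y^{2m}f_0\quad(m\ge0).\tag{5.4}$$

To control the Sobolev norm, take an even polynomial $\sum p_my^{2m}$ that is at least $|y|^{2s}$ on $\mathbb R$ and at most $|y|^{2s}+\epsilon$ on $[-1,1]$. One is obtained by approximating from above on $[-2,2]$ and adding a high even power of $2y/3$. Parseval's identity gives

$$\|a\|^2=\frac{\delta^2}G\sum_g\|\psi_g\|^2,\qquad \|a\|_s^2\le\frac{\delta^2(Gq)^{2s}}G\sum_g\sum_mp_mq^{-2m}\|\psi_g^{(m)}\|^2.$$

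Both right sides are multiples of averages of $G$ independent bounded variables. Put $\delta^2=(1+\epsilon)\lambda/\kappa^2$ and fix $q$ large. Take $G=\lfloor(1-C_s\epsilon)J_*/q\rfloor$, with $C_s$ large and depending only on $s$. By (5.4) and Chebyshev's inequality, conditions 4 and 5 hold with prior probability $1-O(1/G)$. The exceptional probability is $o(r_n)$, because $Jr_n\ge c\{J/(n\lambda)\}^2\to\infty$.

Here $\mu\to\infty$ and $\mu b^2\asymp n\lambda/J\to0$. Take $\nu=(\mu\lambda)^{-1/8}$. We have $\tau^2=\mu^2\delta^4\iint\gamma^2$, so (3.8) holds with $\varrho=1$. By (5.4),

$$I=(1+O(\epsilon))\frac{n^2\lambda^2}{J_*}\cdot\frac{2\pi(2s+1)}{4s+1}=(1+O(\epsilon))\frac{d-1}{r_n}.$$

Lemma 3.4 gives $\mathcal R_{\rm all}\ge(1-O(\epsilon))r_n$ for large $n$. Since $\mathcal R_{\rm all}\le\mathcal R_{\rm rank}$, case (a) is proved.

*Step 4. The lower bound in case* (b). We use the rank experiment with (3.10), taking $\Psi$ proportional to $\chi(v)\sin qv$. Define $\omega$ as in (4.4). As $q\to\infty$, we have $\omega\sim q$ and $\|\Psi\|\sim1/q$. Fix $q$ such that $|\omega\|\Psi\|-1|\le\epsilon$. For a large constant $\mu_0$, put

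$$G=\lfloor n/\mu_0\rfloor,\qquad M=\lfloor J/(G\omega)\rfloor,\qquad \nu=\lambda^{-1/8},\qquad \delta^2=\lambda/\kappa^2.$$

Then $M\to\infty$ and $\mu\to\mu_0$. By (4.4), every law in the support of the prior belongs to the class. Lemma 3.5 and dominated convergence give, for $\mu_0$ and then $n$ large enough,

$$\tau^2=(1+O(\epsilon))\,4\mu^5\delta^4\|\Psi\|^4/M^4 .$$

Thus (3.8) holds with $\varrho=M^{-2}$, and

$$I=(1+O(\epsilon))\frac{4n^5\lambda^2\|\Psi\|^4}{(GM)^4}=(1+O(\epsilon))\frac{4n^5\lambda^2}{J^4}=(1+O(\epsilon))\frac{d-1}{r_n}.$$

Lemma 3.4 gives $\mathcal R_{\rm rank}\ge(1-O(\epsilon))r_n$ for large $n$. Letting $\epsilon\to0$ completes the proof. □

## REFERENCES

AUDDY, A., DEB, N. and NANDY, S. (2021). Exact detection thresholds for Chatterjee's correlation. arXiv:2104.15140.

AZADKIA, M. and DETTE, H. (2026). Kernel estimation of Chatterjee's dependence coefficient. arXiv:2602.14206.

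BAI, Z. D. and YIN, Y. Q. (1988). Convergence to the semicircle law. *Ann. Probab.* **16** 863–875.

BENAYCH-GEORGES, F. and NADAKUDITI, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* **227** 494–521.

BONAMI, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20** 335–402.

CHATTERJEE, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* **116** 2009–2022.

DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

ERMAKOV, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* **35** 667–679.

GAMBOA, F., GREMAUD, P., KLEIN, T. and LAGNOUX, A. (2022). Global sensitivity analysis: a novel generation of mighty estimators based on rank statistics. *Bernoulli* **28** 2345–2374.

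GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

HSING, T. and CARROLL, R. J. (1992). An asymptotic theory for sliced inverse regression. *Ann. Statist.* **20** 1040–1061.

HUANG, D., TIAN, S. and LIN, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

KLEIN, T. and ROCHET, P. (2023). Efficiency of the averaged rank-based estimator for first order Sobol index inference. arXiv:2306.05842.

LI, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86** 316–342.

LIN, Q., LI, X., HUANG, D. and LIU, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49** 1–20.

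RUDELSON, M. and VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18** no. 82.

SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

ZHU, L. X. and FANG, K. T. (1996). Asymptotics for kernel estimate of sliced inverse regression. *Ann. Statist.* **24** 1053–1068.

ZHU, L. X. and NG, K. W. (1995). Asymptotics of sliced inverse regression. *Statist. Sinica* **5** 727–736.
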